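\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dark}{Dark}
\DeclareMathOperator{\crit}{Crit}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Bounds on the number of distinct points\\ in planar Gaussian polarization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

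\begin{document}
\maketitle

\begin{abstract}
Configurations in the maximal polarization problem are multisets, and we ask how many distinct points an optimal one has. For Gaussian potentials in the plane we show that this number is usually bounded independently of the size $N$ of the configuration, even for locally optimal configurations. This holds for every convex body whose boundary is not real-analytic, for every non-circular ellipse, and for every polygon, convex or not. On a disc above an explicit critical radius, in contrast, the number tends to infinity with $N$. The proof excludes complex curves of critical points of a dual potential. As a consequence, the known mixed-integer bounds on the maximal polarization remain valid under a sparsity constraint that depends neither on $N$ nor on the discretization.
\end{abstract}

\noindent\textbf{Keywords:} maximal polarization, Gaussian potentials, darkest points, critical points, geometric optimization

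\smallskip
\noindent\textbf{MSC Classification:} 31C20, 32C25, 90C11, 90C34

\section{Introduction}

Imagine that a room has to be lit by $N$ identical lamps and that a placement is judged by its worst-lit spot. Nothing forbids hanging several lamps from the same hook. How many hooks does a best placement need? One might expect additional lamps to fill the gaps between the earlier ones. We will see that for Gaussian light they usually do not, and that a fixed number of hooks suffices for all $N$.

To be precise, let $A\subset\R^2$ be nonempty and compact and let $a>0$. A \emph{configuration} is a multiset $C$ of $N$ points in $\R^2$. Its \emph{potential} and its \emph{polarization} are
\[
U(p,C)=\sum_{c\in C}e^{-a|p-c|^2},\qquad P_A(C)=\min_{p\in A}U(p,C),
\]
and the points at which the minimum is attained form the set $\dark_A(C)$ of \emph{darkest points}. The unconstrained \emph{maximal polarization problem} is
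\begin{equation}\label{eq:problem}
\mathcal P_N(A)=\max_{C\in(\R^2)^N}P_A(C).
\end{equation}
A configuration is \emph{locally optimal} if it is a local maximizer of $P_A$ on $(\R^2)^N$. We call the distinct points of $C$ its \emph{sites}.

Our question is prompted by the work of Rolfes, Sch\"uler and Zimmermann \cite{RSZ}. They prove that a locally optimal configuration lies in the convex hull of its darkest points, and they bound \eqref{eq:problem} by mixed-integer programs (MIPs) whose variables count the lamps at the points of a net. In their Gaussian experiments, with at most seven lamps, these variables are taken to be binary, which for their main example, a triangle, is justified by the expectation that the lamps are distinct. Our results show that on every polygon this expectation fails for all large $N$.

For background on polarization we refer to \cite[Ch.~14]{BHS}. Much of the literature concerns explicit optimizers (e.g.\ \cite{HKS}, \cite{FS}) or limit distributions (e.g.\ \cite{Sim}, \cite{RSV}), and a limit distribution does not distinguish nearby points from equal ones. On the number of sites, the closest results we know concern Riesz kernels $|p-c|^{-s}$ in $\R^n$. For $s\le n-2$ the optimal configuration on a ball has a single site (\cite{ES}, \cite[Prop.~2.2]{HPS}). For $s>n-2$, under suitable assumptions on $A$, no site carries more than $n$ points \cite[Prop.~4.2]{HPS}, so the number of sites grows linearly in $N$. We are not aware of earlier bounds for Gaussians, apart from cases with a single site.

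We will count sites as critical points of a dual potential. This idea is familiar from information theory and statistics (e.g.\ \cite{Smi}, \cite{Lin}). On the line, complex analysis bounds the number of critical points of a Gaussian mixture in terms of the diameter of the set of centers (\cite{DYPS}, \cite{PW}). In the plane there is no such bound, as mixtures centered on a circle show. For random data in higher dimensions see \cite{HSW}. Recently Wang \cite{Wang} deduced from a theorem of Ax that a mixture of finitely many translates of a Gaussian has finitely many critical points, and this was extended to unequal covariances in \cite{AR} and \cite{Oku}. These results do not settle our question. The number of darkest points, which serve as centers, could grow with $N$, and in the limit they could fill whole curves.

\bigskip

In Section~\ref{sec:dark} we attach to each locally optimal configuration a measure on its darkest points. We show that the number of sites can only be unbounded if the potential of a limit of such measures has a complex curve of critical points.

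In Section~\ref{sec:curves} we study these curves. Theorem~\ref{thm:arc} states that if such a curve exists, and the measure lies on a curved analytic arc near an extreme point of its support, then the support fills that arc near this point.

Section~\ref{sec:bounds} contains the main result, Theorem~\ref{thm:main}. It states that \emph{the number of sites of locally optimal configurations is bounded independently of $N$} if $A$ is convex with non-analytic boundary, or if $\partial A$ contains no curved analytic arc, or if $\partial A$ lies on algebraic curves which each have a non-circular point at infinity. For polygons, the number of darkest points is bounded as well, and both bounds depend only on the number of vertices and an upper bound for $a\diam(A)^2$ (Corollary~\ref{cor:polygons}). Some hypothesis on $A$ is needed: on a disc of radius $r$ with $ar^2>1$ the number of sites of optimal configurations tends to infinity (Proposition~\ref{prop:disc}). Thus, for $a>1$, the unit ball of $\ell^p$ in the plane needs unboundedly many sites if and only if $p=2$.

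\section{Darkest points and critical points}\label{sec:dark}

After rescaling $A$ we assume from now on that $a=1$. We identify $\R^2$ with $\C$ and write $D(x,r)$ for the open disc with center $x$ and radius $r$. Unless stated otherwise, a \emph{measure} is a compactly supported Borel probability measure on the plane. Convergence of measures means weak convergence with supports in a common compact set. For a measure $\sigma$ we put
\[
U^\sigma(x)=\int e^{-|x-p|^2}\,d\sigma(p).
\]
Let $\crit(\sigma)$ be the set of critical points of $U^\sigma$ and let $\dark_A(\sigma)$ be the set of its minimizers on $A$. The equation $\nabla U^\sigma(x)=0$ says that $x$ is the barycenter of $e^{-|x-p|^2}d\sigma(p)$, which has the same support as $\sigma$. Hence
\begin{equation}\label{eq:relint}
\crit(\sigma)\subset\relint\conv\supp\sigma .
\end{equation}

\begin{definition}
A pair of measures $(\mu,\nu)$ is \emph{stationary} for $A$ if
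\[
\supp\nu\subset\dark_A(\mu)\qquad\text{and}\qquad\supp\mu\subset\crit(\nu).
\]
\end{definition}

Write $\mu_C=\frac1N\sum_{c\in C}\delta_c$. The following lemma is the usual multiplier rule of semi-infinite programming (cf.\ \cite{Sha}). In view of \eqref{eq:relint} it refines the Gaussian case of \cite[Thm.~2.1]{RSZ}.

\begin{lemma}\label{lem:multiplier}
If $C$ is locally optimal for $A$, then there is a measure $\nu$ such that $(\mu_C,\nu)$ is stationary for $A$.
\end{lemma}

\begin{proof}
Regard $C$ as a vector $(c_1,\dots,c_N)\in\R^{2N}$ and let
\[
v(p)=\bigl(2(p-c_i)e^{-|p-c_i|^2}\bigr)_{i=1}^N
\]
be the gradient of $U(p,\cdot)$ at $C$. Suppose that $0$ is not in the compact set $\conv v(\dark_A(C))$. Then there are $u\in\R^{2N}$, $\kappa>0$ and a relatively open neighborhood $W$ of $\dark_A(C)$ in $A$ such that $u^\top v(p)\ge\kappa$ on $W$. For small $t>0$ we obtain, uniformly in $p\in W$,
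\[
U(p,C+tu)\ge P_A(C)+\kappa t-O(t^2)>P_A(C).
\]
On the compact set $A\setminus W$ we have $U(p,C)>P_A(C)$, and this persists for small $t$. This contradicts local optimality. Hence $\int v\,d\nu=0$ for some measure $\nu$ on $\dark_A(C)$, which means that $\nabla U^\nu(c_i)=0$ for all $i$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $A_k\to A$ in the Hausdorff metric and let $(\mu_k,\nu_k)$ be stationary for $A_k$. Then a subsequence converges to a pair that is stationary for $A$.
\end{lemma}

\begin{proof}
By \eqref{eq:relint} both $\mu_k$ and $\nu_k$ are supported on $\conv A_k$. We may therefore assume that $\mu_k\to\mu$ and $\nu_k\to\nu$. The potentials and their gradients then converge locally uniformly, and $\min_{A_k}U^{\mu_k}\to\min_AU^\mu$. Every point of $\supp\nu$ is a limit of points of $\supp\nu_k$, and likewise for $\mu$. Thus both inclusions pass to the limit.
\end{proof}

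It would not be enough to know that $\crit(\nu)$ is finite for the limit $\nu$. An isolated real critical point, such as that of $|x|^4$, can split into arbitrarily many under small analytic perturbations. We therefore extend $U^\sigma$ holomorphically to $\C^2$. In the coordinates $z=x_1-ix_2$, $w=x_1+ix_2$ the extension is
\begin{equation}\label{eq:extension}
\cU^\sigma(z,w)=e^{-zw}\,\Phi^\sigma(z,w),\qquad
\Phi^\sigma(z,w)=\int e^{zp+w\bar p}\,e^{-|p|^2}\,d\sigma(p),
\end{equation}
so that $U^\sigma(x)=\cU^\sigma(\bar x,x)$. Note that $\cU^\sigma(\bar w,\bar z)=\overline{\cU^\sigma(z,w)}$. Since $\sigma$ has compact support, for every $\ell>0$ there is an $R>0$ such that all solutions of $\cU^\sigma(z,w)=\ell$ satisfy
\begin{equation}\label{eq:growth}
\re(zw)\le R\,(1+|z|+|w|).
\end{equation}

\begin{definition}
A measure $\sigma$ is \emph{tame} if for every $x\in\crit(\sigma)$ the point $(\bar x,x)$ is an isolated zero of $\nabla\cU^\sigma$ in $\C^2$.
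\end{definition}

Point masses are tame, and tameness is preserved by isometries of the plane. For the basic facts on holomorphic maps and analytic sets used below we refer to \cite{Chi}.

\begin{lemma}\label{lem:rouche}
If $\sigma$ is tame, then $\crit(\sigma)$ is finite, and $\limsup_k|\crit(\sigma_k)|<\infty$ whenever $\sigma_k\to\sigma$.
\end{lemma}

\begin{proof}
The set $\crit(\sigma)$ is compact and discrete, hence finite. Around the corresponding points of $\C^2$ choose disjoint closed balls that contain no further zero of $\nabla\cU^\sigma$. We have $\nabla\cU^{\sigma_k}\to\nabla\cU^\sigma$ locally uniformly. By Rouch\'e's theorem for holomorphic maps $\C^2\to\C^2$, for large $k$ the two gradients have the same finite number of zeros in each ball, counted with their positive multiplicities. The sets $\crit(\sigma_k)$ are uniformly bounded by \eqref{eq:relint} and can accumulate only at $\crit(\sigma)$. So for large $k$ all their points are among these zeros.
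\end{proof}

\section{Critical curves of Gaussian potentials}\label{sec:curves}

If a measure is not tame, its potential has a complex curve $V$ of critical points. In this section we follow $V$ to infinity. First we show that \eqref{eq:growth} forces $V$ to contain many points with $z$ large and $w$ bounded. Then we show that a gap in the support of the measure is incompatible with such points.

\subsection{The curve at infinity}

For a closed set $V\subset\C^2$ let $V_z=\{w:(z,w)\in V\}$ and
\[
d(z)=\dist(0,V_z)\in[0,\infty],
\]
where the distance to the empty set is $\infty$.

\begin{lemma}\label{lem:curve}
Let $V\subset\C^2$ be a nonempty closed analytic set of pure dimension one which satisfies \eqref{eq:growth} and is invariant under $(z,w)\mapsto(\bar w,\bar z)$. Let $r_k\to\infty$, and let $E_k\subset\{\frac12\le|\zeta|\le2\}$ be measurable sets whose areas are bounded away from zero. Then $\inf_{\zeta\in E_k}d(r_k\zeta)$ does not tend to infinity.
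\end{lemma}

\begin{proof}
Suppose that it does.

\emph{Step 1. Along a subsequence, $\inf_{|z|=r_k}d(z)\to\infty$.}
Fix $\zeta_0$ with $\frac12\le|\zeta_0|\le2$ and put
\[
D=D(\zeta_0,\tfrac14),\qquad D'=D(\zeta_0,\tfrac1{12}),\qquad w_0=(2R+4)\,\bar\zeta_0/|\zeta_0|.
\]
For $\zeta\in D$ we have $|\arg(\zeta w_0)|<\pi/6$. So $|w-w_0|\le1$ implies $\re(\zeta w)\ge(R+1)|\zeta|$, and for large $k$ the point $(r_k\zeta,w)$ violates \eqref{eq:growth}. Therefore, for large $k$,
\[
u_k(\zeta)=\log\dist(w_0,V_{r_k\zeta})\ge0\qquad\text{on }D.
\]

By a classical observation of Hartogs, $u_k$ is superharmonic or identically $\infty$ on $D$. We recall the reason. The function is lower semicontinuous because $V$ is closed. If $u_k(\zeta_1)<\infty$, put $z_1=r_k\zeta_1$ and let $w_1\in V_{z_1}$ be nearest to $w_0$. The fiber $V_{z_1}$ is discrete since it omits $w_0$. So near $(z_1,w_1)$ the set $V$ is given by a Weierstrass polynomial $G(z,w)$ in $w$ of some degree $q\ge1$. Near $\zeta_1$ the harmonic function $\frac1q\log|G(r_k\zeta,w_0)|$ majorizes $u_k$, with equality at $\zeta_1$. This gives the local mean value inequality.

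For $\zeta\in D'$ we have $D'\subset D(\zeta,\frac16)\subset D$. As $u_k\ge0$, it follows that
\[
u_k(\zeta)\ge\frac{36}{\pi}\int_{D'}u_k .
\]
Moreover, $\dist(w_0,V_z)$ and $d(z)$ differ by at most $|w_0|$. Consequently, if $d(r_k\zeta)\to\infty$ uniformly on subsets of $D'$ whose areas are bounded away from zero, then $d(r_k\zeta)\to\infty$ uniformly on all of $D'$.

Cover the annulus by finitely many such discs $D'$. Along a subsequence, one of them meets $E_k$ in sets whose areas are bounded away from zero. Uniform divergence holds on this disc and spreads from each disc to those overlapping it. Since the annulus is connected, the claim follows.

\emph{Step 2. A winding number argument.}
Choose $L_0$ such that $|zw|>R(1+|z|+|w|)$ whenever $|z|,|w|\ge L_0$. By \eqref{eq:growth},
\begin{equation}\label{eq:slit}
zw\notin[0,\infty)\qquad\text{for all }(z,w)\in V\text{ with }|z|,|w|\ge L_0 .
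\end{equation}
Let $L\ge L_0$ and let $\Omega\subset\C$ be a bounded open set such that
\begin{enumerate}
\item[(a)] $d>L$ on $\partial\Omega$, and
\item[(b)] $|z|\ge L_0$ for all $(z,w)\in V$ with $z\in\Omega$ and $|w|=L$.
\end{enumerate}
We claim that $V$ has no point with $z\in\Omega$ and $|w|\le L$.

By (a) and compactness there is an $L'>L$ such that the projection of $V\cap(\Omega\times D(0,L'))$ to $D(0,L')$ is proper. It is thus a branched covering with $q\ge0$ sheets $z_1(w),\dots,z_q(w)$, and
\[
H(w)=(-w)^q\,z_1(w)\cdots z_q(w)
\]
is holomorphic on $D(0,L')$. By (b) and \eqref{eq:slit}, the sum of principal logarithms $\sum_j\Log(-z_j(w)w)$ is a continuous logarithm of $H$ on the circle $|w|=L$. By the argument principle $H$ has no zero in $D(0,L)$. Hence $q=0$, as claimed.

\emph{Step 3. Conclusion.}
Fix $L\ge L_0$. By Step 1, the annulus $\Omega=\{r_j<|z|<r_k\}$ satisfies (a) and (b) for a fixed large $j$ and all large $k$. So $V\cap\{|w|\le L\}$ is bounded. By the symmetry of $V$, the set $V\cap\{|z|\le L_0\}$ is bounded too. For all large $L$, condition (b) therefore holds for every $\Omega$. Taking $\Omega=D(0,r_k)$ and letting $k\to\infty$, we find that $V\cap\{|w|\le L\}$ is empty for all large $L$. This contradicts $V\neq\emptyset$.
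\end{proof}

\subsection{A criterion for tameness}

We need to know that an entire function of small exponential type varies slowly around most points. Estimates of this kind are classical (cf.\ \cite{Lev}), and we prove the version we use.

\begin{lemma}\label{lem:typical}
There is an absolute constant $B\ge1$ with the following property. Let $\eta>0$, let $s$ be sufficiently large in terms of $\eta$, and let $g$ be an entire function with $|g(h)|\le e^{\eta|h|}$ for all $h$ and $|g(0)|\ge e^{-\eta s}$. Then all $h\in D(0,s)$ outside a set of area at most $s^2/10$ satisfy:
\begin{enumerate}
\item $|g(h)|\ge e^{-B\eta s}$,
\item $|g(h+t)|\le|g(h)|\,e^{B\eta|t|}$ for all $t\in\C$,
\item $g$ has no zero in $D(h,s^{1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u(\zeta)=(\eta s)^{-1}\log|g(s\zeta)|$, so that $u(\zeta)\le|\zeta|$ and $u(0)\ge-1$. Let $b_1,\dots,b_n$ be the zeros of $g(s\zeta)$ in $|\zeta|\le4$, with multiplicity. Jensen's formula on the circle $|\zeta|=8$ gives $n\log2\le9\eta s$, so $n\le13\eta s$. Write
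\[
u(\zeta)=v(\zeta)+\frac1{\eta s}\sum_{j=1}^n\log\frac{|\zeta-b_j|}{12},
\qquad I(\zeta)=\frac1{\eta s}\sum_{j=1}^n\frac1{|\zeta-b_j|}.
\]
The function $v$ is subharmonic on $\C$ and harmonic on $D(0,4)$, and $v(0)\ge-1$. We have $v\le8+13\log3<23$ on $|\zeta|=8$, and hence inside this circle. By Harnack's inequality for $23-v$, there is an absolute constant $B_0$ with $|v|,|\nabla v|\le B_0$ on $D(0,2)$.

The integral of $I$ over $D(0,1)$ is at most $26\pi$. So $I(\zeta)\le1000$ for all $\zeta\in D(0,1)$ outside a set of area at most $0.09$. Fix such a $\zeta$. From $\log x\ge-1/x$ we get $u(\zeta)\ge-B_0-12000$. From $\log(1+x)\le x$ we get
\[
u(\zeta+\tau)-u(\zeta)\le(B_0+1000)|\tau|\qquad\text{for }|\tau|\le1 .
\]
For $|\tau|>1$ we have $u(\zeta+\tau)\le2|\tau|$, and so $u(\zeta+\tau)-u(\zeta)\le(B_0+12002)|\tau|$. This proves 1.\ and 2.\ for $h=s\zeta$ with $B=B_0+12002$. Finally, 3.\ fails on a set of area at most $13\pi\eta s^{3/2}$, which is less than $s^2/100$ for large $s$.
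\end{proof}

By a \emph{curved analytic arc} we mean a connected one-dimensional real-analytic submanifold of the plane, without endpoints, that contains no line segment. Such an arc meets every line in isolated points only. We can now prove the criterion.

\begin{theorem}\label{thm:arc}
Let $\nu$ be a measure with support $K$ and let $p_0$ be an extreme point of $\conv K$. Let $\gamma$ be a curved analytic arc through $p_0$ that contains all points of $K$ near $p_0$. If $\nu$ is not tame, then $K$ contains all points of $\gamma$ near $p_0$.
\end{theorem}

\begin{proof}
Suppose that $\nu$ is not tame and that $p_0$ is a limit of points of $\gamma\setminus K$. Since $p_0$ is extreme, after an isometry we may assume that
\[
p_0=0\in K,\qquad K\subset\{\re p\le0\},\qquad K\cap i\R\subset\{\im p\ge0\}.
\]

The zero set of $\nabla\cU^\nu$ has an irreducible component of positive dimension through a point $(\bar x,x)$. Its dimension is one because $\cU^\nu$ is not constant, and on it $\cU^\nu$ has the constant value $U^\nu(x)>0$. Let $V$ be the union of this component and its image under $(z,w)\mapsto(\bar w,\bar z)$. Then $V$ satisfies the assumptions of Lemma~\ref{lem:curve}. Writing $\Phi=\Phi^\nu$, we obtain from \eqref{eq:extension} that
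\begin{equation}\label{eq:critical}
\partial_w\Phi=z\,\Phi\qquad\text{on }V.
\end{equation}

A regular analytic parametrization $\chi$ of $\gamma$ with $\chi(0)=0$ extends to a conformal map near $0$. The Schwarz function $S(p)=\overline{\chi(\overline{\chi^{-1}(p)})}$ is holomorphic near $0$ and equals $\bar p$ on $\gamma$. Choose $\rho>0$ such that $S$ is holomorphic on a neighborhood of $\{|p|\le\rho\}$, and such that all $p\in K$ with $0<|p|\le\rho$ satisfy $\bar p=S(p)$ and $\re p<0$. With $B$ from Lemma~\ref{lem:typical} put $\eta=\rho/(8B)$. Let $\nu_0$ be the restriction of $e^{-|p|^2}d\nu(p)$ to $D(0,\eta)$, which has mass at most one, and let
\[
\varphi(z)=\int e^{zp}\,d\nu_0(p).
\]
Then $|\varphi(r+h)|\le e^{\eta|h|}$ for all $r\ge0$ and $h\in\C$.

\emph{Step 1. We have $\limsup_{r\to+\infty}\frac1r\log|\varphi(r)|=0$.}
We argue as in P\'olya's theorem on the Borel transform (cf.\ \cite{Lev}). If the claim fails, then $\varphi(r)=O(e^{-\eps r})$ for some $\eps>0$. For $\re\zeta>0$ we have
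\[
\int\frac{d\nu_0(p)}{\zeta-p}=\int_0^\infty\varphi(r)e^{-r\zeta}\,dr,
\]
and the right-hand side is holomorphic for $\re\zeta>-\eps$. Let $W\subset D(0,\eps)$ be the image under $\chi$ of a small disc around $0$. The set $K\cap W$ corresponds to a relatively closed subset of the real diameter of this disc, and by assumption this subset is proper. Hence $W\setminus K$ is connected, and the identity holds on $W\setminus K$, that is, almost everywhere on $W$. The left-hand side is locally integrable and its distributional $\bar\partial$-derivative is $\pi\nu_0$. Thus $\nu_0(W)=0$, which contradicts $0\in K$.

\emph{Step 2. Choice of the sets $E_k$.}
Let $K'=K\setminus D(0,\eta)$. The compact set $K'\cap\{\im p\le\rho/2\}$ misses the imaginary axis, so $\re p\le-\kappa$ on it for some $\kappa>0$. Put
\[
\delta=\min\Bigl\{\frac12,\ \frac{\kappa}{\rho+\max_K|p|}\Bigr\}.
\]
For $r>0$, $s=\delta r$ and $h\in D(0,s)$ with $\im h\ge s/2$ we then have
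\begin{equation}\label{eq:rest}
\re\bigl((r+h)p\bigr)\le-\rho s/4\qquad\text{for all }p\in K'.
\end{equation}
Indeed, if $\im p\ge\rho/2$, the left-hand side is at most $-\im h\,\im p$. Otherwise it is at most $-\kappa r+s\max_K|p|\le-\rho s$.

By Step 1 there are $r_k\to\infty$ with $|\varphi(r_k)|\ge e^{-\eta s_k}$, where $s_k=\delta r_k$. Apply Lemma~\ref{lem:typical} to $g(h)=\varphi(r_k+h)$. Let $E_k$ consist of the numbers $1+h/r_k$, where $h\in D(0,s_k)$ satisfies $\im h\ge s_k/2$ and the three conclusions of the lemma. Then $E_k\subset\{\frac12\le|\zeta|\le2\}$, and its area is at least
\[
\Bigl(\frac\pi3-\frac{\sqrt3}4-\frac1{10}\Bigr)\delta^2>\frac{\delta^2}2 .
\]
By Lemma~\ref{lem:curve}, after passing to a subsequence there are points $(z_k,w_k)\in V$ with $z_k\in r_kE_k$ and $w_k$ bounded.

\emph{Step 3. Asymptotics of $\Phi(z_k,\cdot)$.}
The functions $\psi_k(t)=\varphi(z_k+t)/\varphi(z_k)$ satisfy $\psi_k(0)=1$ and $|\psi_k(t)|\le e^{B\eta|t|}$, and they have no zeros in $D(0,s_k^{1/4})$. By the theorems of Montel and Hurwitz, a subsequence converges locally uniformly to an entire function without zeros that obeys the same bound. This limit must be $e^{\beta t}$ with $|\beta|\le B\eta<\rho$. Hence $\psi_k^{(j)}(0)\to\beta^j$ for every $j$. Moreover, Cauchy's estimate on the circle $|t|=j/(B\eta)$ gives
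\[
|\psi_k^{(j)}(0)|\le(eB\eta)^j\le(\rho/2)^j\qquad(j\ge1).
\]
Expand $e^{wS(p)}=\sum_j\alpha_j(w)p^j$. Then $\alpha_j(w)=O(\rho^{-j})$, uniformly for bounded $w$. We split the integral defining $\Phi$ into the parts over $D(0,\eta)$ and $K'$. On the second part we use \eqref{eq:rest} together with $|\varphi(z_k)|\ge e^{-B\eta s_k}=e^{-\rho s_k/8}$. By dominated convergence for the series, we obtain
\[
\frac{\Phi(z_k,w)}{\varphi(z_k)}
=\sum_{j\ge0}\alpha_j(w)\,\psi_k^{(j)}(0)+O\bigl(e^{-\rho s_k/8}\bigr)
\longrightarrow e^{wS(\beta)},
\]
locally uniformly in $w$. The limit has no zeros, so the logarithmic derivatives with respect to $w$ converge locally uniformly to $S(\beta)$. Now \eqref{eq:critical} yields
\[
z_k=\frac{\partial_w\Phi(z_k,w_k)}{\Phi(z_k,w_k)}\longrightarrow S(\beta),
\]
which contradicts $|z_k|\ge r_k/2\to\infty$.
\end{proof}

To illustrate the theorem, consider the uniform measure on a circle of radius greater than one. Its potential has a circle of maxima, so it is not tame. If we remove any open arc from the circle, however short, then every measure on the remainder is tame.

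\section{Bounds on the number of sites}\label{sec:bounds}

\subsection{Sets with boundedly many sites}

Darkest points lie on a level set of a potential, and this supplies the arc required in Theorem~\ref{thm:arc}.

\begin{lemma}\label{lem:boundary}
Let $(\mu,\nu)$ be stationary for $A$ and suppose that $\nu$ is not tame. Then
\begin{enumerate}
\item every extreme point of $Q=\conv\supp\nu$ lies on a curved analytic arc contained in $\supp\nu\cap\partial A$, and
\item if $A$ is convex, then $\partial A$ is a real-analytic curve that consists of darkest points.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $p_0$ be an extreme point of $Q$. As point masses are tame, $Q$ is not a point, and so $p_0\notin\relint Q$. Applying \eqref{eq:relint} to both measures gives
\[
\crit(\mu)\subset\conv\supp\mu\subset\conv\crit(\nu)\subset\relint Q .
\]
Hence $\nabla U^\mu(p_0)\neq0$, and near $p_0$ the level set $\{U^\mu=U^\mu(p_0)\}$ is an analytic arc $\gamma$ on which $\nabla U^\mu\ne0$. This arc is curved, because on every line $U^\mu$ is analytic, positive and tends to zero. The level set contains $\supp\nu$. By Theorem~\ref{thm:arc} we may shrink $\gamma$ so that $\gamma\subset\supp\nu$. The points of $\gamma$ then minimize $U^\mu$ on $A$ without being critical, so they lie in $\partial A$.

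2. By 1., the convex set $Q\subset A$ has interior points. Each of the arcs just found lies in $Q\cap\partial A\subset\partial Q$, and is therefore an open subset of the Jordan curve $\partial Q$. Since it contains no segment, all of its points are extreme points of $Q$. So the extreme points form an open subset of $\partial Q$. As for every planar convex body, they also form a closed subset. Hence the arcs cover $\partial Q$, which is thus a real-analytic curve contained in $\supp\nu\cap\partial A$. The interior of $A$ is connected, meets $Q$ and misses $\partial Q$. Therefore $A=Q$.
\end{proof}

Recall that the \emph{circular points} are the two points at infinity $[1:\pm i:0]$, through which every circle passes. An algebraic curve $F=0$ has a non-circular point at infinity exactly if the leading form of $F$ has a linear factor that is proportional to neither $x_1+ix_2$ nor $x_1-ix_2$.

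\begin{theorem}\label{thm:main}
Let $A\subset\R^2$ be a nonempty compact set satisfying one of the following conditions:
\begin{enumerate}
\item $A$ is convex and $\partial A$ is not a real-analytic submanifold of dimension one,
\item $\partial A$ contains no curved analytic arc,
\item $\partial A$ is contained in finitely many irreducible complex algebraic curves, each of which has a non-circular point at infinity.
\end{enumerate}
Then there is a number $M$ such that, for every $N$, every locally optimal $N$-point configuration for $A$ has at most $M$ sites. Moreover, $M$ can be chosen to work simultaneously for all compact sets in some Hausdorff neighborhood of $A$.
\end{theorem}

\begin{proof}
Otherwise there are compact sets $A_k\to A$ and locally optimal configurations $C_k$ for $A_k$ whose numbers of sites tend to infinity. Lemma~\ref{lem:multiplier} gives stationary pairs $(\mu_{C_k},\nu_k)$, and $|\crit(\nu_k)|\to\infty$. By Lemma~\ref{lem:limit} we may assume that they converge to a stationary pair $(\mu,\nu)$ for $A$. By Lemma~\ref{lem:rouche}, $\nu$ is not tame. Under condition 1.\ or 2.\ this contradicts Lemma~\ref{lem:boundary}.

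Assume condition 3. By Lemma~\ref{lem:boundary}, $U^\mu$ has a constant value $\ell>0$ on an arc in $\partial A$. One of the given algebraic curves, say $X$, contains infinitely many points of a compact piece of this arc. Since $X$ is irreducible, the identity theorem gives $\cU^\mu=\ell$ on $X$. So \eqref{eq:growth} holds on $X$. In the coordinates $(z,w)$ the circular points are the points at infinity of the two axes. A branch of $X$ through a non-circular point at infinity therefore has a Puiseux parametrization
\[
z=\tau^q,\qquad w=(\lambda+o(1))\,\tau^q\qquad(|\tau|\to\infty)
\]
with $q\ge1$ and $\lambda\ne0$. Along a ray on which $\lambda\tau^{2q}>0$ we get $\re(zw)\sim|\lambda||z|^2$, while $|w|=O(|z|)$. This contradicts \eqref{eq:growth}.
\end{proof}

Condition 1.\ covers every convex body with a smooth but non-analytic boundary, for example a disc that has been slightly flattened along a short arc. Condition 2.\ covers all finite unions of polygons. Condition 3.\ covers non-circular ellipses, and more generally all sets bounded by finitely many segments and arcs of non-circular conics. The unit ball of $\ell^p$ satisfies 3.\ if $p\in\{4,6,8,\dots\}$, and it satisfies 1.\ if $p\in[1,\infty]$ is not an even integer. Since polygons are dense, the last assertion of the theorem also shows that the convex bodies with unboundedly many sites form a nowhere dense set.

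For polygons we obtain a uniform statement, which includes the darkest points.

\begin{corollary}\label{cor:polygons}
For all $m\in\mathbb N$ and $\Delta>0$ there is a number $M(m,\Delta)$ with the following property. If $A$ is a union of $m$ possibly degenerate triangles and $\diam A\le\Delta$, then every locally optimal configuration for $A$, of any size, has at most $M(m,\Delta)$ sites and at most $M(m,\Delta)$ darkest points.
\end{corollary}

\begin{proof}
Suppose that one of the two numbers tends to infinity along a sequence of such sets $A_k$ and locally optimal configurations $C_k$. After translating and passing to a subsequence, the vertices of the triangles converge. Then $A_k$ converges to a union $A$ of triangles, which satisfies condition 2.\ of Theorem~\ref{thm:main}. So the numbers of sites are bounded.

Put $\mu_k=\mu_{C_k}$. By Lemmas~\ref{lem:multiplier} and~\ref{lem:limit} we may assume that $\mu_k\to\mu$, where $(\mu,\nu)$ is stationary for $A$. By Lemma~\ref{lem:boundary}, $\nu$ is tame, so $\supp\mu\subset\crit(\nu)$ is finite. Theorem~\ref{thm:arc}, applied with any circle through a vertex of $\conv\supp\mu$, shows that $\mu$ is tame as well. Darkest points in the interior of one of the triangles belong to $\crit(\mu_k)$, so their number is bounded for large $k$ by Lemma~\ref{lem:rouche}.

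All other darkest points lie on one of the $3m$ edges. Each edge is contained in a segment $\{p_k+tv_k:0\le t\le\Delta\}$ with $|v_k|=1$, and we may assume that $p_k$ and $v_k$ converge. The functions
\[
t\mapsto U^{\mu_k}(p_k+tv_k)-\min_{A_k}U^{\mu_k}
\]
extend to entire functions that converge locally uniformly. Their limit is not identically zero, as it tends to $-\min_AU^\mu<0$ for $t\to+\infty$. By Hurwitz's theorem their numbers of zeros in $[0,\Delta]$ are bounded. Thus the numbers of darkest points are bounded for large $k$, a contradiction.
\end{proof}

\subsection{The disc}

The disc satisfies none of the conditions of Theorem~\ref{thm:main}, and the conclusion fails for it.

\begin{proposition}\label{prop:disc}
Let $A$ be the closed disc with center $0$ and radius $r$.
\begin{enumerate}
\item If $r\le1$, then $N$ copies of the center form the only optimal configuration.
\item Let $r>1$, let $A_k\to A$ be compact sets and let $N_k\to\infty$. If $C_k$ is an optimal $N_k$-point configuration for $A_k$, then the number of sites of $C_k$ tends to infinity.
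\end{enumerate}
\end{proposition}

\begin{proof}
The uniform measure $\omega$ on $\partial A$ has the potential
\begin{equation}\label{eq:bessel}
U^\omega(x)=e^{-r^2-|x|^2}\sum_{j\ge0}\frac{(r|x|)^{2j}}{(j!)^2}.
\end{equation}

1. We use the averaging argument of \cite[Prop.~2.2]{HPS}. By \eqref{eq:bessel} we have $U^\omega\le e^{-r^2}$, with equality only at $0$. Hence
\[
P_A(C)\le\int U(p,C)\,d\omega(p)=\sum_{c\in C}U^\omega(c)\le Ne^{-r^2},
\]
with equality throughout exactly if all points of $C$ are $0$.

2. Let $T$ be the maximum of $\min_AU^\sigma$ over all measures $\sigma$ on $A$, and note that $T<1$. By the minimax theorem there is a measure $\nu$ on $A$ with $U^\nu\le T$ on $A$. After averaging, $\nu$ is invariant under rotations. Since $T<1$ we have $\nu\ne\delta_0$, so $\supp\nu$ contains a circle $|x|=\rho$ with $\rho>0$.

Suppose that the numbers of sites are bounded along a subsequence. We may then assume that $\mu_{C_k}$ converges to a measure $\mu$ with finite support $\{c_1,\dots,c_n\}\subset A$. Every measure on $A$ is a limit of normalized counting measures of $N_k$-point configurations. So the optimality of $C_k$ gives $\min_AU^\mu=T$. From
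\[
T\le\int U^\mu\,d\nu=\int U^\nu\,d\mu\le T
\]
we conclude that $U^\mu=T$ on the circle $|x|=\rho$. By analytic continuation,
\[
\Phi^\mu(\rho\tau,\rho/\tau)=\sum_{j=1}^n\mu(\{c_j\})\,e^{-|c_j|^2}\exp\bigl(\rho\tau c_j+\rho\bar c_j/\tau\bigr)
\]
is constant for $\tau\in\C\setminus\{0\}$. Let $c_1$ have maximal modulus. If $c_1\neq0$, then for $\tau=t\bar c_1$ and $t\to+\infty$ the first term is unbounded and dominates the others, which is impossible. Thus $\mu=\delta_0$. It follows that $T=e^{-r^2}$ and, since $\int U^\mu\,d\nu=T$, that $\nu=\omega$. But by \eqref{eq:bessel},
\[
U^\omega(x)=e^{-r^2}\bigl(1+(r^2-1)|x|^2+O(|x|^4)\bigr)>T
\]
for small $x\ne0$, a contradiction.
\end{proof}

Taking regular polygons for $A_k$ shows that the dependence on $m$ in Corollary~\ref{cor:polygons} cannot be dropped when $\Delta>2$. Likewise, the bound for ellipses must blow up as they approach a disc of radius greater than one.

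\subsection{Sparse MIP bounds}

We return to the programs of \cite[Thm.~3.5]{RSZ}. Let $\Lambda\subset\conv A$ and $\Gamma\subset A$ be finite $\eps$-nets of these sets. The Gaussian is $1$-Lipschitz, so $\eps$ itself can serve as the error term. We add a sparsity constraint and consider
\begin{align*}
v^\pm=\max\ &x\\
&y\in\{0,\dots,N\}^\Lambda,\qquad \sum_{c\in\Lambda}y_c=N,\qquad|\{c:y_c\neq0\}|\le M,\\
&x\le\sum_{c\in\Lambda}y_c\bigl(e^{-|p-c|^2}\pm\eps\bigr)\qquad\text{for all }p\in\Gamma .
\end{align*}

\begin{corollary}
If $A$ and $M$ are as in Theorem~\ref{thm:main}, then for all $N$ and $\eps$
\[
v^-\le\mathcal P_N(A)\le v^+=v^-+2N\eps .
\]
\end{corollary}

\begin{proof}
A feasible solution $(x,y)$ for $v^-$ encodes a configuration whose potential is at least $x+N\eps$ on $\Gamma$, and hence at least $x$ on $A$. Conversely, an optimal configuration has at most $M$ sites, all in $\conv A$. Moving each site to a nearest point of $\Lambda$ changes the potential by at most $N\eps$, and so gives a feasible solution for $v^+$ with $x=\mathcal P_N(A)$. The two programs differ only by a shift of $x$ by $2N\eps$.
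\end{proof}

Each program splits into at most $|\Lambda|^M$ MIPs with at most $M$ integer variables. Such MIPs are solvable in polynomial time by Lenstra's algorithm \cite{Len}, once the coefficients are rounded to accuracy $\eps$. Since $\mathcal P_N(A)\ge Ne^{-\diam(A)^2}$, for a fixed polygon with rational vertices the maximal polarization can thus be enclosed up to a relative error $O(\eps)$ in time polynomial in $1/\eps$ and $\log N$.

\section{Outlook}

Our bounds come from a compactness argument and are not explicit. An explicit value of $M(m,\Delta)$, even for triangles, would be needed before the sparsity constraint can be used in certified computations.

We have also not decided whether discs are the only planar convex bodies with unboundedly many sites. By Lemma~\ref{lem:boundary}, any further example is bounded by a strictly convex real-analytic curve on which a Gaussian potential is constant. If this curve is algebraic, then by Theorem~\ref{thm:main} it meets the line at infinity only in the circular points.

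Finally, the proof is tied to the plane, since Lemma~\ref{lem:curve} uses that a curve in $\C^2$ is a hypersurface. In $\R^3$, a measure consisting of a large circle and a small atom on its axis, off the plane of the circle, has an isolated extreme point, and yet its potential has a circle of maxima. It would be interesting to know whether the number of sites is nevertheless bounded on every polytope, and whether the same phenomenon occurs for other smooth completely monotonic functions of squared distance.

\end{document}
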